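\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\mathsf T}}

\title{Assortative Mixing Equilibria with Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social group that keeps its ties to itself increases its total degree, while a reward for ties between groups pulls it the other way. How much mixing does such a reward buy? Avin, Daltrophe, Lotker and Peleg modelled this as a game between two groups in a preferential attachment network, with weight $\gamma$ on degree and weight $1-\gamma$ on cut edges. They concluded that only perfect homophily and perfect heterophily can be equilibria, and asked about more than two groups.

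We study the pure equilibria of this game with long-run payoffs and any number of groups, each of which is rewarded for its own cut edges and chooses one bias between members and non-members. For $\gamma>1/2$, perfect homophily is strictly dominant. For $\gamma<1/2$, in every equilibrium the fraction of cut edges is $(1-2\gamma)/(1-\gamma)+O(\eps)$, where $\eps$ is the population share of the largest group. Equilibria exist whenever $\eps$ is below an absolute constant, and the order of the error is optimal. For two groups we determine all equilibria. This corrects the earlier theorem: intermediate equilibria exist on an interval of weights below $1/2$ that depends on the group sizes. Finally, if each group may treat every other group differently, homophily need not be dominant, but we prove that it remains the unique equilibrium for $\gamma\ge3/5$.
\end{abstract}

\section{Introduction}

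\emph{Homophily}, the preference for ties with similar people, appears in social networks of almost every kind~\cite{MSC}. One possible explanation is that it pays: a group whose members link to one another keeps both endpoints of every edge it creates. If so, an authority that wants a mixed society must compensate the groups for mixing, and it needs to know how they will respond.

Avin, Daltrophe, Lotker and Peleg~\cite{ADLP} made this question precise. In their game two groups grow a network by biased preferential attachment, and each chooses how strongly its newcomers favor their own kind. A group receives $\gamma$ times its sum of degrees plus $1-\gamma$ times the size of the cut. Their main result~\cite[Theorem 5]{ADLP} states that, whatever the group sizes, the only Nash equilibrium is perfect homophily if $\gamma>1/2$ and perfect heterophily if $\gamma<1/2$, and that these are the only two equilibria if $\gamma=1/2$. They left open what happens with more groups, and how a regulator could obtain an outcome between the two extremes.

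We address both questions. There are $k\ge2$ groups of arbitrary sizes, and each is rewarded for the cut edges incident to it. We consider pure strategies and long-run payoffs, which are uniform limits of the payoffs at a finite time. In the \emph{bias game}, each group chooses one number, its bias between members and non-members, as in~\cite{ADLP}. We prove that for $\gamma>1/2$ homophily is strictly dominant for every $k$, and we list all equilibria for $\gamma=1/2$. For $\gamma<1/2$ we prove that in \emph{every} equilibrium the fraction of edges that join different groups is
\[
\frac{1-2\gamma}{1-\gamma}+O(\eps),
\]
where $\eps$ is the population share of the largest group. If $\eps$ is below an absolute constant, an equilibrium exists in which the larger groups are perfectly heterophilic, the smaller ones are perfectly homophilic, and at most one group is in between (Theorem~\ref{thm:main}).

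For two groups we also find all equilibria with $\gamma<1/2$ (Theorem~\ref{thm:two}). The uniqueness claims of~\cite{ADLP} for $\gamma\le1/2$ turn out to need correction. Heterophily is the unique equilibrium exactly when $\gamma$ is below a threshold in $[1/3,1/2)$ that depends on the group sizes. From that threshold up to $1/2$ there are one or two further equilibria. For example, with equal groups and $\gamma=1/3$, unbiased attachment is an equilibrium. An intermediate equilibrium already occurs when the game lasts only two steps (Remark~\ref{rem:finite}).

In the \emph{unrestricted game}, a group chooses a separate affinity for every group. It can then profit from feeding a rival of its rival, and homophily may fail to be a best response even when only degree counts. We prove that homophily is nevertheless the unique equilibrium for all $\gamma\ge3/5$, for any number and sizes of groups (Theorem~\ref{thm:matrix}). Uniqueness fails for $\gamma\le1/2$. For $1/2<\gamma<3/5$ we have only a partial result.

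The main lesson concerns regulation. In the bias game with many small groups, the simple linear reward already gives fine control: any target fraction $\varphi\in(0,1]$ of cut edges is reached, up to $O(\eps)$, by setting $\gamma=(1-\varphi)/(2-\varphi)$. Most of the population still belongs to groups that behave in a nearly extreme way. The reward determines how the population is divided between the two extremes.

\section{Related work}

The network model is preferential attachment~\cite{BA} with the rejection step of Avin et al.~\cite{glass}. The effect of fixed biases on a minority is studied in~\cite{glass,Karimi}, and models with many types and fixed affinities are studied in~\cite{Jordan,HS}. In particular, Jordan~\cite[Proposition 4]{Jordan} proved that the degree shares of finitely many types converge almost surely. The function $V$ in Section~\ref{sec:degree} is his Lyapunov function, up to an affine change. We include a short convergence proof because we want uniformity over the strategies.

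To our knowledge, \cite{ADLP} contains the strongest earlier result on the equilibria of this game. The two-group game, its urn description, and the case $k=2$, $\gamma>1/2$ of Theorem~\ref{thm:main} are due to that paper. Luo, Nettasinghe and Krishnamurthy~\cite{LNK} obtain an integrated equilibrium in a different game, played by two communities on a directed block model, by adding a recommendation mechanism. Bullinger, Lenzner and Melnichenko~\cite{BLM} study network creation by individual homophilic agents. Both works have a fixed vertex set. Here the network grows, and a group's choice changes the links it will receive later.

Two of our tools are borrowed from the social sciences. We describe a group's behavior by Coleman's homophily index~\cite{Coleman}, also used in~\cite{CJP}. Our existence proof switches the groups one at a time until the next one declines, an argument familiar from market entry games (see~\cite{SG} for this class of games).

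\section{Network and Game Model}

\subsection{Biased Preferential Attachment with $k$ Groups}

\begin{definition}
Let $r_1,\dots,r_k>0$ sum to $1$, and let $\pi$ be a $k\times k$ \emph{mixing matrix} with entries in $[0,1]$ and nonzero rows $\pi_1,\dots,\pi_k$. Start from a fixed graph $G_0$ in which every group has positive total degree. At each step one vertex arrives, and it belongs to group $i$ with probability $r_i$. It samples an existing vertex with probability proportional to degree and, if that vertex is in group $j$, accepts it with probability $\pi_{ij}$. Sampling continues until a vertex is accepted, and the two are then joined by an edge.
\end{definition}

If the groups hold shares $\xi=(\xi_1,\dots,\xi_k)$ of the total degree, a newcomer of group $i$ attaches to group $j$ with probability
\[
P_{ij}(\xi)=\frac{\pi_{ij}\xi_j}{\ip{\pi_i}{\xi}} .
\]
Proportional rows give the same process, and we identify them.

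\subsection{Evolving Network Games}

The players are the groups, and player $i$ chooses the row $\pi_i$. In the \emph{unrestricted game} every row is allowed. In the \emph{bias game}, player $i$ chooses $\rho_i\in[0,1]$ and sets $\pi_{ii}=\rho_i$ and $\pi_{ij}=1-\rho_i$ for $j\ne i$. The choices $\rho_i=1$, $\rho_i=0$ and $\rho_i=1/2$ are \emph{perfect homophily}, \emph{perfect heterophily} and \emph{unbiased} attachment.

Let $d_t(i)$ be the sum of degrees of group $i$ after $t$ steps, let $d_t=d_0+2t$ be the total degree, and let $\phi_t(i)$ count the edges with exactly one endpoint in group $i$. For a weight $\gamma\in[0,1]$, the payoffs are
\[
U_{i,t}=\frac{\E[\gamma\, d_t(i)+(1-\gamma)\phi_t(i)]}{d_t},
\qquad U_i=\lim_{t\to\infty}U_{i,t}.
\]
For $k=2$ the two games coincide, and $U_{i,t}$ is the payoff of~\cite{ADLP}. Unless stated otherwise, an \emph{equilibrium} is a pure Nash equilibrium for the long-run payoffs $U_i$.

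\section{Degree Maximization}\label{sec:degree}

We first compute the long-run payoffs and determine how a group's strategy moves the degrees.

\subsubsection*{The limiting shares.}
For $\xi\in(0,\infty)^k$ let
\[
V(\xi)=\sum_j r_j\log\xi_j+\sum_l r_l\log\ip{\pi_l}{\xi}.
\]
The function $V(\xi)-2\sum_j\xi_j$ has a negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. It therefore has exactly one critical point $\alpha$. Equivalently, $\alpha$ is the unique positive solution of
\begin{equation}\label{eq:fix}
2\alpha_j=r_j+\sum_l r_lP_{lj}(\alpha),\qquad j=1,\dots,k.
\end{equation}
We have $\sum_j\alpha_j=1$ and $\alpha_j\ge r_j/2$. By the implicit function theorem, $\alpha$ is smooth in $\pi$, up to the boundary of the strategy space. Write
\[
P_{ij}=P_{ij}(\alpha),\qquad p_i=P_{ii},\qquad
I_i=\sum_{l\ne i}r_lP_{li},\qquad \Phi=\sum_i r_i(1-p_i).
\]
Thus $I_i$ is the rate at which group $i$ receives links from other groups, and $2\alpha_i=r_i(1+p_i)+I_i$. Every stochastic matrix $P$ arises from some $\pi$: define $\alpha$ from $P$ by~\eqref{eq:fix} and take $\pi_{ij}$ proportional to $P_{ij}/\alpha_j$.

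\subsubsection*{Convergence of payoffs.}

\begin{lemma}\label{lem:limit}
Uniformly in $\pi$, the expected fraction of cut edges tends to $\Phi$, and $U_{i,t}$ tends to
\begin{equation}\label{eq:U}
U_i=\alpha_i-(1-\gamma)r_ip_i=(2\gamma-1)\alpha_i+(1-\gamma)(r_i+I_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_j=d_t(j)/d_t$ and $L_t=\sum_j\alpha_j\log(\alpha_j/\xi_j)\ge0$. Given the past, the increment of $d_t(j)$ lies in $\{0,1,2\}$ and has mean $\xi_j\partial_jV(\xi)$. Using $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, and $\ip{\xi}{\nabla V(\xi)}=2$, we get
\[
\E[L_{t+1}-L_t\mid G_t]\le-\frac{\ip{\alpha-\xi}{\nabla V(\xi)}}{d_t}+2\sum_j d_t(j)^{-2}.
\]
All coordinates of $\nabla V(\alpha)$ equal $2$, and the second sum in $V$ is concave. With $r_{\min}=\min_jr_j$, it follows that
\[
\ip{\alpha-\xi}{\nabla V(\xi)}=\ip{\alpha-\xi}{\nabla V(\xi)-\nabla V(\alpha)}
\ge\sum_jr_j\frac{(\alpha_j-\xi_j)^2}{\alpha_j\xi_j}\ge r_{\min}L_t ,
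\]
where the last step uses $L_t\le\sum_j(\alpha_j-\xi_j)^2/\xi_j$. Also $d_t(j)-1$ is at least the number of arrivals in group $j$, which is binomial. Hence
\[
\E L_{t+1}\le(1-r_{\min}/d_t)\,\E L_t+O((t+1)^{-2}),\qquad L_0\le\log d_0,
\]
with a constant independent of $\pi$. So $\E L_t\to0$ uniformly, and Pinsker's inequality gives $\E\|\xi-\alpha\|_1\to0$ uniformly.

If $|\xi_j/\alpha_j-1|\le\delta<1$ for all $j$, then $P_{ii}(\xi)$ is within a factor $(1+\delta)/(1-\delta)$ of $p_i$. Since $\alpha_j\ge r_j/2$, the number $e_t(i)$ of edges inside group $i$ satisfies $\E e_t(i)/t\to r_ip_i$ uniformly. Finally, $\phi_t(i)=d_t(i)-2e_t(i)$.
\end{proof}

By uniformity, every equilibrium is an $o(1)$-equilibrium at time $t$. Conversely, every accumulation point of time-$t$ equilibria, as $t\to\infty$, is an equilibrium.

\subsubsection*{The effect of a change of bias.}
In the bias game, let $h_l=(p_l-\alpha_l)/(1-\alpha_l)$ be Coleman's index of group $l$. It equals $h(\rho_l,\alpha_l)$, where, with $Z=\rho a+(1-\rho)(1-a)$,
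\begin{equation}\label{eq:h}
h(\rho,a)=\frac{(2\rho-1)a}{Z},\qquad
\partial_ah=\frac{h(1-h)}{a},\qquad \partial_\rho h=\frac{a}{Z^2}.
\end{equation}
We have $-\alpha_l/(1-\alpha_l)\le h_l\le1$, with equality on the left for $\rho_l=0$ and on the right for $\rho_l=1$. Moreover $P_{lj}=(1-h_l)\alpha_j$ for $j\ne l$. Put
\[
x_l=r_l(1-h_l),\qquad X=\sum_lx_l,\qquad Y=2-X.
\]
Then~\eqref{eq:fix} and the definition of $I_i$ give
\begin{equation}\label{eq:Y}
Y\alpha_l=r_l(1+h_l)=2r_l-x_l,\qquad I_i=\alpha_i\sum_{l\ne i}x_l .
\end{equation}

\begin{lemma}\label{lem:mono}
In the bias game, fix all strategies except $\rho_i$. Then $\partial\alpha_i/\partial\rho_i>0$ and $\partial\alpha_l/\partial\rho_i<0$ for $l\ne i$. The rate $I_i$ is constant if all other groups are perfectly homophilic, or if $k=2$ and the other group is perfectly heterophilic. In all other cases $I_i$ is strictly increasing in $\rho_i$.
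\end{lemma}

\begin{proof}
Let $w_l=\alpha_l^2/(r_l(1+h_l^2))$ and $W=\sum_{l\ne i}w_l$, and let a dot denote $\partial/\partial\rho_i$. Differentiating $Y=r_l(1+h_l)/\alpha_l$ with the help of~\eqref{eq:h}, and using $\sum_l\dot\alpha_l=0$, gives
\begin{equation}\label{eq:dot}
\dot\alpha_l=-w_l\dot Y\quad(l\ne i),\qquad \dot\alpha_i=W\dot Y .
\end{equation}
The same identity for $l=i$ gives $(1+W/w_i)\dot Y=r_i\,\partial_\rho h(\rho_i,\alpha_i)/\alpha_i>0$. This proves the first claim. For $l\ne i$,
\[
P_{li}=\frac{(1-\rho_l)\alpha_i}{(1-\rho_l)\alpha_i+\rho_l\alpha_l+(1-\rho_l)\sum_{j\ne i,l}\alpha_j}.
\]
This is $0$ if $\rho_l=1$, and it is $1$ if $k=2$ and $\rho_l=0$. Otherwise it is strictly increasing by the first claim.
\end{proof}

In particular, in the bias game a group maximizes its degree by perfect homophily, whatever the others do.

\section{Utility Maximization with One Bias per Group}

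We now turn to general weights in the bias game. For $\gamma<1/2$ put
\[
\kappa=\frac{1-2\gamma}{1-\gamma}\in(0,1].
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C,\eps_0>0$ such that the following holds for the bias game with any $k\ge2$ groups and $\eps=\max_ir_i$.
\begin{enumerate}
\item For $\gamma>1/2$, perfect homophily is strictly dominant for every player, so it is the unique equilibrium.
\item For $\gamma=1/2$, the equilibria are the profiles in which at most one group is not perfectly homophilic, together with the profile $(0,0)$ if $k=2$.
\item For $\gamma<1/2$, every equilibrium satisfies
\[
|\Phi-\kappa|\le C\eps\qquad\text{and}\qquad\sum_ir_i\min\{p_i,1-p_i\}\le C\eps .
\]
\item For $\gamma<1/2$ and $\eps\le\eps_0$, number the groups so that $r_1\ge\dots\ge r_k$. Then there is an equilibrium of the form $(0,\dots,0,\rho_j,1,\dots,1)$ with $j\ge2$.
\end{enumerate}
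\end{theorem}

By part 3, the groups with $p_i<1/2$ make up a fraction $\kappa+O(\eps)$ of the population. The equilibrium of part 4 has $\Phi\ge r_1=\eps$, while $\kappa\to0$ as $\gamma\uparrow1/2$. So the order of the bound on $|\Phi-\kappa|$ cannot be improved.

\begin{proof}[Proof of parts 1 and 2]
Part 1 follows from the second expression in~\eqref{eq:U} and Lemma~\ref{lem:mono}. For $\gamma=1/2$, player $i$ maximizes $I_i$. Thus $\rho_i=1$ is always a best response, and another value is a best response exactly in the two cases of Lemma~\ref{lem:mono} in which $I_i$ is constant. This gives part 2.
\end{proof}

For the rest of this section, except in Proposition~\ref{prop:equal}, let $\gamma<1/2$. By Lemma~\ref{lem:mono}, when the other strategies are fixed we may regard player $i$ as choosing $\alpha_i$ in a closed interval $J_i$. Its left and right endpoints correspond to $\rho_i=0$ and $\rho_i=1$. By~\eqref{eq:U},
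\begin{equation}\label{eq:obj}
\text{player $i$ maximizes }\ I_i-\kappa\alpha_i\ \text{ over }\alpha_i\in J_i .
\end{equation}
A prime on a quantity that varies along $J_i$ denotes the derivative in $\alpha_i$. We write $m_i$ for the value of $I_i'$ at the profile under consideration. If $i$ plays a best response, then
\begin{equation}\label{eq:foc}
\rho_i<1\ \Longrightarrow\ m_i\le\kappa,\qquad \rho_i>0\ \Longrightarrow\ m_i\ge\kappa .
\end{equation}

\subsubsection*{Many groups.}
Here $\eps_0$ is a sufficiently small absolute constant, and all constants in $O(\cdot)$ are absolute. Define
\[
A(h)=\frac{(1+h)^2}{1+h^2},\qquad B(h)=\frac{h(1-h^2)}{1+h^2}.
\]
At a given profile put $a_l=r_lA(h_l)$, $b_l=r_lB(h_l)$, $S=\sum_la_l$ and $R=\sum_lb_l$.

\begin{lemma}\label{lem:deriv}
Let $\eps\le\eps_0$. At every profile, $\alpha_l\le3\eps$ and $h_l\ge-6\eps$ for all $l$. For every $i$ we have $1/2\le S-a_i\le2$ and
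\begin{equation}\label{eq:m}
m_i=X-x_i+(2r_i-x_i)\frac{R-b_i}{S-a_i}.
\end{equation}
Moreover, at each point of $J_i$,
\begin{equation}\label{eq:curv}
I_i''=\sum_{l\ne i}c_lb_l\qquad\text{for some numbers }c_l\in[1/2,9],
\end{equation}
where the $b_l$ are evaluated at the given profile.
\end{lemma}

\begin{proof}
Since $k\ge3$, some group has $\alpha_l<1/2$ and hence $h_l>-1$. By~\eqref{eq:Y}, $Y>0$, so $h_l>-1$ for all $l$. Therefore $h_l\ge-\min\{1,\alpha_l/(1-\alpha_l)\}\ge-2\alpha_l$, and
\[
1-2\eps\le Y=1+\sum_lr_lh_l\le2 .
\]
It follows that $\alpha_l\le2r_l/Y\le3\eps$ and $h_l\ge-6\eps$. Thus $A(h_l)\in[1-12\eps,2]$, which gives the bounds on $S-a_i$.

Now let $\alpha_i$ vary, and let $\sigma=\sum_{l\ne i}r_lA(h_l)\in[1/2,2]$ vary with it. By~\eqref{eq:Y}, $w_l=r_lA(h_l)/Y^2$. Equations~\eqref{eq:h}--\eqref{eq:dot} then give, for $l\ne i$,
\[
Y'=\frac{Y^2}{\sigma},\qquad
h_l'=-\frac{h_l(1-h_l)}{\alpha_l}\cdot\frac{r_lA(h_l)}{\sigma}=-\frac Y\sigma B(h_l),\qquad
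x_l'=\frac Y\sigma\,r_lB(h_l).
\]
Differentiating $I_i=\alpha_i\sum_{l\ne i}x_l$ and using $Y\alpha_i=2r_i-x_i$ proves~\eqref{eq:m}.

The functions $A$ and $B$ have bounded derivatives on $[-1,1]$. Hence $(Y/\sigma)'=O(1)$ and $(B(h_l))'=O(|B(h_l)|)$, so $x_l''=O(|x_l'|)$. Since $J_i$ has length at most $3\eps$, Gr\"onwall's inequality also gives $r_lB(h_l)=(1+O(\eps))b_l$ throughout $J_i$. Therefore
\[
I_i''=\sum_{l\ne i}(2x_l'+\alpha_ix_l'')=\sum_{l\ne i}(2+O(\eps))\frac Y\sigma\,b_l ,
\]
and~\eqref{eq:curv} follows from $1/2-\eps\le Y/\sigma\le4$.
\end{proof}

\begin{proof}[Proof of part 3]
Taking $C\ge1/\eps_0$, we may assume $\eps\le\eps_0$. We have $\Phi=\sum_lx_l(1-\alpha_l)=X+O(\eps)$, so~\eqref{eq:m} gives $m_i=\Phi+O(\eps)$ for all $i$. If some $\rho_i<1$, then $\Phi\le\kappa+O(\eps)$ by~\eqref{eq:foc}, and otherwise $\Phi=0\le\kappa$. If some $\rho_i>0$, then $\Phi\ge\kappa-O(\eps)$, and otherwise $\Phi=1\ge\kappa$. This proves the first bound.

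The second bound is trivial if every $\rho_i$ is $0$ or $1$. Otherwise choose $i$ with $0<\rho_i<1$. Then $I_i''\le0$ at the equilibrium. Since $b_l\ge-6\eps r_l$, equation~\eqref{eq:curv} implies $\sum_{l\ne i}\max\{b_l,0\}=O(\eps)$. Now $B(h)\ge h(1-h)$ on $[0,1]$, and $p_l=h_l+O(\eps)$. Hence $\sum_lr_lp_l(1-p_l)=O(\eps)$, and $\min\{p,1-p\}\le2p(1-p)$ finishes the proof.
\end{proof}

For existence we must exclude large deviations as well as small ones. The next lemma does this by comparing every player with the one at the threshold.

\begin{lemma}\label{lem:compare}
Let $\eps\le\eps_0$ and $r_1\ge\dots\ge r_k$. Consider a profile with $\rho_l=0$ for $l<j$, $\rho_l=1$ for $l>j$, and any $\rho_j\in[0,1]$. Then $I_i'\ge m_j$ throughout $J_i$ if $i>j$, and $I_i'\le m_j$ throughout $J_i$ if $i<j$.
\end{lemma}

\begin{proof}
Here $-6\eps r_l\le b_l<0$ for $l<j$, and $b_l=0$ for $l>j$. So $R_0=R-b_j$ is nonpositive, and both $R_0$ and $R$ are $O(\eps)$. By~\eqref{eq:curv}, for $i\ne j$,
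\begin{equation}\label{eq:upper}
I_i''\le9\max\{b_j,0\}\quad\text{throughout }J_i .
\end{equation}

\emph{Case $i>j$.} We have $x_i=b_i=0$ and $a_i=2r_i$. Since $A(1)=2$ and $B(1)=0$, also $a_j=2r_j+O(x_j)$ and $b_j=O(x_j)$. Thus~\eqref{eq:m} gives
\[
m_i-m_j=x_j+R_0\left(\frac{2r_i}{S-2r_i}-\frac{2r_j}{S-2r_j}\right)+O(\eps x_j)\ge(1-O(\eps))\,x_j ,
\]
because $R_0\le0$ and $r_i\le r_j$. Player $i$ is at the right endpoint of $J_i$. By~\eqref{eq:upper}, $I_i'\ge m_i-O(\eps x_j)\ge m_j$ on all of $J_i$.

\emph{Case $i<j$.} We have $h_i=-\alpha_i/(1-\alpha_i)<0$, and we claim that $h_j\ge h_i$. Otherwise~\eqref{eq:Y} and $r_j\le r_i$ would give $\alpha_j<\alpha_i$, and then $h_j\ge-\alpha_j/(1-\alpha_j)>h_i$, a contradiction. Hence
\[
\delta:=x_i-x_j=(r_i-r_j)(1-h_i)+r_j(h_j-h_i)\ge(r_i-r_j)+r_j(h_j-h_i),
\]
and both terms on the right are nonnegative. It follows that $r_i-r_j$, $a_i-a_j$ and $b_i-b_j$ are $O(\delta)$. Each of the factors $2r_l-x_l$ and $(R-b_l)/(S-a_l)$ in~\eqref{eq:m} is $O(\eps)$, and each changes by $O(\delta)$ between $l=i$ and $l=j$. So $m_j-m_i=(1+O(\eps))\delta$. Since $b_i<0$, we also have $\max\{b_j,0\}\le|b_j-b_i|=O(\delta)$. Player $i$ is at the left endpoint of $J_i$. By~\eqref{eq:upper}, $I_i'\le m_i+O(\eps\delta)\le m_j$ on all of $J_i$.
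\end{proof}

\begin{proof}[Proof of part 4]
Call $j$ \emph{willing} if $\rho_j=0$ is a best response when all groups $l<j$ play $0$ and all groups $l>j$ play $1$. Group $1$ is willing, because $I_1=0$ against homophilic opponents.

If all groups are willing, consider $(0,\dots,0)$. Player $k$ plays a best response, so $m_k\le\kappa$. By Lemma~\ref{lem:compare}, the objective~\eqref{eq:obj} of each $i<k$ is nonincreasing on $J_i$. The profile is therefore an equilibrium.

Otherwise let $j\ge2$ be the first unwilling group. Let the groups before it play $0$, those after it play $1$, and $j$ play a best response $\rho_j>0$. Then $m_j\ge\kappa$, so by Lemma~\ref{lem:compare} every $i>j$ plays a best response. If $\rho_j<1$, then $m_j=\kappa$, and the lemma shows the same for every $i<j$. If $\rho_j=1$, then the willing group $j-1$ plays a best response at this very profile. So $m_{j-1}\le\kappa$, and the lemma applied with index $j-1$ covers every $i<j-1$.
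\end{proof}

For equal groups one can see exactly how fast perfect heterophily loses ground as $k$ grows.

\begin{proposition}\label{prop:equal}
In the bias game with $k$ groups of equal size, $(0,\dots,0)$ is an equilibrium if and only if $\gamma\le1/((k-1)^2+1)$.
\end{proposition}

\begin{proof}
Parts 1 and 2 of Theorem~\ref{thm:main} settle $\gamma\ge1/2$, so let $\gamma<1/2$. If all groups other than $i$ play $0$, symmetry gives $\alpha_l=(1-\alpha_i)/(k-1)$ for $l\ne i$. So $I_i=(k-1)^2\alpha_i/(k(k-2+\alpha_i))$. This function is concave, and its slope at the left endpoint $\alpha_i=1/k$ is $1-(k-1)^{-2}$. The slope is at most $\kappa=1-\gamma/(1-\gamma)$ exactly under the stated condition.
\end{proof}

\subsubsection*{Two groups.}
Let $r=r_1\le1/2$ and $s=1-r$. Call a profile \emph{interior} if $0<\rho_1,\rho_2<1$. For $r<1/2$ and $u\in[-1,1]$ define
\[
v(u)=\sqrt{1-\tfrac rs(1-u^2)},\qquad
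\Delta(u)=\frac{r(1-u)-s(1-v(u))}2,\qquad
K(u)=\frac{r(1-u^2)}{1-\Delta(u)^2},
\]
and put
\[
\kappa_*=\max_{[-1,1]}K,\qquad \gamma_*=\frac{1-\kappa_*}{2-\kappa_*},\qquad \gamma_1=\frac{1-r}{2-r}.
\]

\begin{theorem}\label{thm:two}
Let $k=2$ and $\gamma<1/2$. Perfect heterophily is an equilibrium, and every other equilibrium is interior.
\begin{enumerate}
\item Let $r=1/2$. There is no interior equilibrium for $\gamma<1/3$. For $1/3\le\gamma<1/2$ there is exactly one, namely
\[
\rho_1=\rho_2=\frac12\left(1-\sqrt{\frac{3\gamma-1}{1-\gamma}}\right).
\]
\item Let $r<1/2$. Then $1/3<\gamma_*<\gamma_1<1/2$, and the number of interior equilibria is
\[
\begin{array}{c|c|c|c}
\gamma<\gamma_*&\gamma=\gamma_*&\gamma_*<\gamma\le\gamma_1&\gamma_1<\gamma<1/2\\ \hline
0&1&2&1
\end{array}
\]
They correspond, through $p_1=(1-u)/2$ and $p_2=(1-v(u))/2$, to the solutions of $K(u)=\kappa$ with $u+\Delta(u)\ge0$.
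\end{enumerate}
\end{theorem}

\begin{proof}
Against $0$ or $1$ the rate $I_i$ is constant, so by~\eqref{eq:obj} the only best response is $0$. This proves the first sentence.

For $0<\rho_2<1$ we have
\[
I_1=\frac{s(1-\rho_2)\alpha_1}{(1-\rho_2)\alpha_1+\rho_2(1-\alpha_1)},\qquad
I_1'=\frac{s\,p_2(1-p_2)}{\alpha_1\alpha_2}.
\]
This function of $\alpha_1$ is concave if $\rho_2\le1/2$, which is equivalent to $p_2\le\alpha_2$. Otherwise it is strictly convex. So an interior $\rho_1$ is a best response if and only if $m_1=\kappa$ and $p_2\le\alpha_2$. The same holds with the players exchanged.

Interior profiles correspond bijectively to pairs $(u,v)=(1-2p_1,1-2p_2)\in(-1,1)^2$. By~\eqref{eq:fix}, $\Delta:=2\alpha_1-1$ equals $(r(1-u)-s(1-v))/2$. The equilibrium conditions become
\begin{equation}\label{eq:two}
r(1-u^2)=s(1-v^2)=\kappa(1-\Delta^2),\qquad u+\Delta\ge0,\qquad v\ge\Delta .
\end{equation}

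If $r=1/2$, then $v=\pm u$ and $\Delta=(v-u)/4$. For $v=-u$ the two inequalities force $u=0$. Thus~\eqref{eq:two} says that $u=v\ge0$ and $u^2=1-2\kappa$. Then $\alpha_1=1/2$ and $\rho_i=p_i$, which gives part 1.

Now let $r<1/2$. The first equation in~\eqref{eq:two} gives $|v|>|u|$, and the inequalities give $u+v\ge0$. So $v=v(u)$ and $\Delta=\Delta(u)$. On $[-1,1]$ we have $v\ge|u|$ and $v^2\ge1-r/s$, and therefore
\[
\frac{d\Delta}{du}=\frac r2\Big(\frac uv-1\Big)\in[-r,0],\qquad
0<\frac{d^2\Delta}{du^2}=\frac{r(1-r/s)}{2v^3}\le\frac r{2v}.
\]
Thus $\Delta$ decreases strictly from $r$ to $0$. Also $2\Delta=r-s-ru+sv\le v$, so the condition $v\ge\Delta$ holds automatically. This proves the stated correspondence.

To count the solutions, let $g(u)=r(1-u^2)-\kappa(1-\Delta(u)^2)$, which has the sign of $K(u)-\kappa$. The bounds above and $\kappa\le1$ give
\[
\frac{d^2g}{du^2}\le-2r+2r^2+\frac r2<0 .
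\]
Since $g(\pm1)<0$, the function $g$ has two, one or no roots according as $\kappa<\kappa_*$, $\kappa=\kappa_*$ or $\kappa>\kappa_*$. If $\kappa\ge r$, every root has $|u|\le\Delta(u)$, so every root gives an equilibrium. Suppose $\kappa<r$. The strictly increasing function $u+\Delta(u)$ has a unique zero $u_0\in(-1,1)$, and $K(u_0)=r>\kappa$. So there is one root on each side of $u_0$, and exactly one gives an equilibrium.

Finally, $\kappa_*\ge K(0)>r$. Since $v>0$ and $v\ge2\Delta\ge0$, we also have
\[
\frac{K(u)}{rs}=\frac{2-u^2-v^2}{1-\Delta^2}<2,
\]
so $\kappa_*<2rs<1/2$. The decreasing change of variable $\gamma=(1-\kappa)/(2-\kappa)$ gives part 2.
\end{proof}

\begin{remark}\label{rem:finite}
The argument for $\gamma<1/2$ in~\cite{ADLP} takes the direct effect of $\rho_1$ on $p_1$ to outweigh its indirect effect on $p_2$. But the direct effect enters the payoff with the factor $1-2\gamma$, which is small near $1/2$.

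Uniqueness also fails at a finite time. Let $r=1/2$ and $t=2$, and let $G_0$ be one edge between the groups. For $(\rho_1,\rho_2)=(x,y)$, conditioning on the first step gives
\[
2\,\E e_2(1)=\eta(x,y):=2x+\frac{x^2(1-x)}{1+2x}-\frac{xy(1-x)}{3-2x}.
\]
Since $\gamma d_2(1)+(1-\gamma)\phi_2(1)=3-e_2(2)-(1-2\gamma)e_2(1)$, player $1$ minimizes $\ell(x)=\eta(y,x)+(1-2\gamma)\eta(x,y)$. For $y=3/4$ and $\gamma=188/401$,
\[
\ell(x)-\ell(\tfrac34)=\frac{25}{401}\Big(x-\frac34\Big)^2\left(\frac{6/25}{1+2x}+\frac1{3-2x}-\frac12\right).
\]
By the Cauchy--Schwarz inequality the last factor is at least $(1+\sqrt6/5)^2/4-1/2>0$. So $(3/4,3/4)$ is a strict equilibrium of the two-step game, although $\gamma<1/2$.
\end{remark}

\section{Utility Maximization with Unrestricted Mixing}

When a group may distinguish among the other groups, the monotonicity of Lemma~\ref{lem:mono} is lost (Remark~\ref{rem:dom}). Uniqueness must then come from comparing the incentives of different players.

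\begin{theorem}\label{thm:matrix}
Consider the unrestricted game with any $k\ge2$ groups of any sizes.
\begin{enumerate}
\item For $\gamma\ge3/5$, perfect homophily is the unique equilibrium.
\item For $\gamma>1/2$, perfect homophily is an equilibrium, and it is the only one in which every $p_i$ is $0$ or $1$.
\item For $\gamma\le1/2$, there is an equilibrium with $\Phi=1$.
\end{enumerate}
\end{theorem}

The idea is to assign each group a number that strictly increases along every link between groups in equilibrium. Fix a profile. Let $P_l$ be row $l$ of $P$, written as a column, and let $\mathbf e_i$ be the $i$th unit vector. For a probability vector $y$, let $\Sigma(y)=\diag(y)-yy\tr$, which is positive semidefinite. Put $c=2(1-\gamma)$, $D_i=2\alpha_i$, $D=\diag(D_1,\dots,D_k)$, and
\begin{equation}\label{eq:M}
M=D-\sum_lr_l\Sigma(P_l)=\diag(r_1,\dots,r_k)+\sum_lr_lP_lP_l\tr,\qquad M_i=M+r_i\Sigma(P_i).
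\end{equation}
The two forms of $M$ agree by~\eqref{eq:fix}. In the positive semidefinite order, $0\prec M\preceq M_i\preceq D$. The number assigned to group $i$ is $H_{ii}$, where
\[
H=M^{-1}-D^{-1}.
\]

\begin{lemma}\label{lem:kkt}
If player $i$ plays a best response and $z=M_i^{-1}\mathbf e_i$, then $P_i$ is supported on the largest coordinates of $z-(c/D_i)\mathbf e_i$.
\end{lemma}

\begin{proof}
For a probability vector $y$ near $P_i$, consider the equations
\[
2\xi_j-\sum_{l\ne i}r_lP_{lj}(\xi)=r_j+r_iy_j,\qquad j=1,\dots,k .
\]
For $y=P_i$ they hold at $\xi=\alpha$, where the Jacobian of the left side with respect to $(\log\xi_j)_j$ is $M_i$. So there is a smooth positive solution $\xi(y)$, and its differential at $P_i$ satisfies $d\xi_i=\alpha_ir_i\ip z{dy}$. If player $i$ uses the row proportional to $(y_j/\xi_j(y))_j$, then $\xi(y)$ solves~\eqref{eq:fix}, and her attachment probabilities are $y$. By the first expression in~\eqref{eq:U},
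\[
dU_i=\alpha_ir_i\ip{z-(c/D_i)\mathbf e_i}{dy}.
\]
Mass can be moved from any coordinate in the support of $P_i$ to any other coordinate, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $\gamma>1/2$. Suppose that player $i$ plays a best response and $P_{ij}>0$ for some $j\ne i$. Then $I_i>0$. If in addition $\gamma\ge3/5$ or $p_i=0$, then $H_{jj}>H_{ii}$.
\end{lemma}

\begin{proof}
Write $p=p_i<1$ and $P_i=p\,\mathbf e_i+(1-p)Q$, where $Q$ is a probability vector with $Q_i=0$. Let $f=\mathbf e_i-Q$, $\beta=r_ip(1-p)$ and $N=M+\beta ff\tr$. Then $M_i=N+r_i(1-p)\Sigma(Q)$, so $M\preceq N\preceq D$. By Lemma~\ref{lem:kkt}, $z=M_i^{-1}\mathbf e_i$ is constant on the support of $Q$, so $\Sigma(Q)z=0$. Together with the same lemma, this gives
\begin{equation}\label{eq:z}
z=N^{-1}\mathbf e_i,\qquad z_j\ge z_i-c/D_i,\qquad \ip fz=c/D_i\ \text{ if }p>0 .
\end{equation}
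From~\eqref{eq:M},
\begin{equation}\label{eq:N}
N\succeq r_i\mathbf e_i\mathbf e_i\tr+r_iP_iP_i\tr+\beta ff\tr
=r_i(1+p)\mathbf e_i\mathbf e_i\tr+r_i(1-p)QQ\tr .
\end{equation}

\emph{A lower bound on $H_{jj}$.} Let $\widetilde H=N^{-1}-D^{-1}$, so that $H\succeq\widetilde H\succeq0$. Put
\[
\nu=\frac{r_i(1+p)}{D_i}=1-\frac{I_i}{D_i}\in(0,1],\qquad \tau=D_i\widetilde H_{ii}=D_iz_i-1\ge0 .
\]
By~\eqref{eq:N}, $z_i=z\tr Nz\ge r_i(1+p)z_i^2$, so $\tau\le(1-\nu)/\nu$. By~\eqref{eq:z} and $c<1$,
\[
D_i\widetilde H_{ij}=D_iz_j\ge\tau+1-c>0 .
\]
Since $\widetilde H_{ij}^2\le\widetilde H_{ii}\widetilde H_{jj}$, we get $\tau>0$. Hence $\nu<1$, that is, $I_i>0$. We also get
\begin{equation}\label{eq:Hj}
D_iH_{jj}\ge\frac{(\tau+1-c)^2}{\tau}\ge\tau+2(1-c)+(1-c)^2\frac{\nu}{1-\nu}.
\end{equation}

\emph{An upper bound on $H_{ii}$.} By~\eqref{eq:N} and the Cauchy--Schwarz inequality, every vector $y$ satisfies
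\[
\ip fy^2\le\Big(\frac1{r_i(1+p)}+\frac1{r_i(1-p)}\Big)\,y\tr Ny .
\]
Taking $y=N^{-1}f$ gives $\beta f\tr N^{-1}f\le2p/(1+p)<1$. The Sherman--Morrison formula now gives
\[
M^{-1}=N^{-1}+\lambda N^{-1}ff\tr N^{-1},\qquad
0\le\lambda=\frac{\beta}{1-\beta f\tr N^{-1}f}\le r_ip(1+p).
\]
By~\eqref{eq:z}, and since $\lambda=0$ when $p=0$,
\begin{equation}\label{eq:Hi}
D_iH_{ii}=\tau+\lambda D_i\ip fz^2\le\tau+p\nu c^2 .
\end{equation}

If $p=0$, then~\eqref{eq:Hj} and~\eqref{eq:Hi} give $H_{jj}>H_{ii}$. For any $p$ they give
\[
D_i(H_{jj}-H_{ii})\ge1-2c^2+\frac{(1-c)^2}{1-\nu}+c^2(1-\nu)\ge1+2c-4c^2,
\]
by the inequality of arithmetic and geometric means. The right side is positive for $0\le c\le4/5$, that is, for $\gamma\ge3/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Suppose each group other than $i$ accepts only one group. Then $I_i$ does not depend on $\pi_i$, and by~\eqref{eq:U} the payoff $U_i$ is a constant plus $(\gamma-\frac12)r_ip_i$. So perfect homophily is an equilibrium for $\gamma>1/2$. For $\gamma\le1/2$, the profile in which each group $i$ accepts only group $i+1$ (modulo $k$) is an equilibrium. This proves part 3.

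For uniqueness in parts 1 and 2, take an equilibrium as in either part. Draw an arc $i\to j$ whenever $i\ne j$ and $P_{ij}>0$. By Lemma~\ref{lem:potential}, every group with an outgoing arc has an incoming arc. If there were any arc, following arcs backwards would produce a directed cycle. But by the same lemma $H_{ii}$ strictly increases along every arc. So there are no arcs, and all groups are perfectly homophilic.
\end{proof}

\begin{remark}\label{rem:dom}
Homophily need not be dominant, even for $\gamma=1$. Let $k=5$, $r_2=r_3=\delta$ and $r_1=r_4=r_5=(1-2\delta)/3$. Let groups $1,2,3$ be perfectly homophilic, and choose the other two rows so that $P_4=\frac23\mathbf e_1+\frac13\mathbf e_2$ and $P_5=\frac12\mathbf e_2+\frac12\mathbf e_3$. By~\eqref{eq:M}, as $\delta\to0$ the matrix $M_1=M$ has an invertible limit, and $M_1^{-1}\mathbf e_1\to(\frac32,-3,3,0,0)$. By Lemma~\ref{lem:kkt}, for small $\delta$ homophily is not a best response for group $1$. By linking to group $3$ it draws the links of group $5$ away from group $2$, its rival for the links of group $4$.
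\end{remark}

\section{Discussion}

In the bias game, the weight $1/2$ is the exact point above which segregation is forced, for every number of groups. Below it the outcome depends on the composition of the society. With two groups, perfect heterophily is always an equilibrium, but near $1/2$ it is not the only one. With many small groups, the fraction of cut edges follows the curve $(1-2\gamma)/(1-\gamma)$. The reason is visible in~\eqref{eq:obj} and~\eqref{eq:m}. An extra unit of degree share attracts about $\Phi$ units of incoming links at a net cost of $\kappa$, and in equilibrium the two must nearly balance. This conclusion depends on the strategy space: by Theorem~\ref{thm:matrix}(3), groups that can single out their partners can sustain $\Phi=1$ for every $\gamma\le1/2$.

Two questions remain open. We do not know whether the unrestricted game can have an equilibrium other than homophily for $1/2<\gamma<3/5$. By Theorem~\ref{thm:matrix}(2), some group in such an equilibrium would have to link both to itself and to others. We also do not know whether the bias game always has a pure equilibrium when $\gamma<1/2$, $k\ge3$ and some group has population share above $\eps_0$.

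\end{document}
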